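# Covariate Shift in Random Feature Regression, One Coordinate at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The test error, bias, and variance of random feature ridge regression under Gaussian covariate shift have exact high-dimensional limits. These were derived by replacing the features with a Gaussian surrogate and solving systems of equations from operator-valued free probability. We give a short, self-contained proof that uses neither step. Deleting one input coordinate changes the nonlinear feature matrix by a rank-one matrix, up to a negligible error, so the calculation reduces to inverting a $2\times2$ matrix. The proof covers every positive ridge, training and test covariances of bounded norm, and measurable activations of exponential growth with a nonzero linear component. The known formulas for the error and variance need an extra term in one case, when the activation has mean zero at the training scale but not at the test scale. We identify this term and show that it need not vanish.

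## 1 Introduction

A model is often evaluated on inputs whose distribution differs from that of its training data. Random feature regression is one of the few nonlinear models in which the cost of this mismatch can be computed exactly. Theorem 2 of [1], developed further by Tripuraneni, Adlam, and Pennington [2], gives the limiting error, bias, and variance in terms of one scalar equation. It underlies their results on the ordering of shifts and the benefits of overparameterization.

Although the answer involves a single unknown, its derivation is substantial. The nonlinear features are first exchanged for a linear signal plus independent noise. The error then splits into traces of products of random matrices and resolvents. These traces are encoded in block matrices, called linear pencils, and recovered from coupled systems of equations.

In this paper, we work directly with the coefficient that the trained model assigns to each input coordinate. By symmetry, the shift only reweights the errors in these coefficients. Each coefficient can be computed by deleting its coordinate and putting it back.

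### 1.1 Contributions

In the setting of Assumptions 1 and 2, and for a fixed positive ridge, we:

1. Show that, for smooth activations, one input coordinate acts on the features as a rank-one perturbation (Section 2.1);
2. Reduce the shifted error and bias to moments of individual coefficients (Section 2.3), and compute those moments from one $2\times2$ identity (Section 2.4);
3. Deduce [1, Theorem 2], including uniqueness for its complex self-consistent equation, with three corrections to its statement (Section 2.2).

The probabilistic inputs are the central limit theorem, Hermite expansions, the Gaussian Poincaré inequality, and standard bounds for Gaussian matrices and quadratic forms. No limit theorem from random matrix theory is assumed.

### 1.2 Related Work

Mei and Montanari [3] computed the risk of random feature regression for isotropic data. The covariate shift formulas of [1, 2], and their extension to disagreement between models [4], rely on Gaussian equivalence and linear pencils. Another line of work proves deterministic equivalents for Lipschitz features, using matrix Dyson equations [5] or anisotropic estimates for products of resolvents [6]. Those equivalents involve feature covariance matrices, which still have to be analyzed to reach scalar formulas. Two-point equivalents also yield covariate shift formulas for linear random features [7]. Our argument needs no equivalent for a product of resolvents.

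The closest precedent for our method is the cavity calculation of Rocks and Mehta [8], who add a sample, an input coordinate, and a hidden unit to an isotropic model in a physics-style derivation. El Karoui [9] made the combination of deleting observations and deleting predictors rigorous for linear models. Wen et al. [10] delete a direction from the weights to prove estimates in a quadratic scaling regime.

Several other steps adapt familiar ideas. The expansion of the feature covariance goes back to [11], the four-cycle count is a simple case of the moment method of [12], and deleting a sample follows [13]. Block resolvents and differentiation of a limit appear in [3], and independent copies are used to compute the bias in [14]. The uniqueness argument is in the spirit of [15]. What we add is the combination of Proposition 1 with the label estimate (12), which makes a coordinate cavity calculation rigorous for the nonlinear features themselves.

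## 2 Random Features under Covariate Shift

**Problem setup and notation.** The input dimension $n=n_0$, width $n_1$, and sample size $m$ diverge with $n/m\to\phi$ and $n/n_1\to\psi$, where $\phi,\psi\in(0,\infty)$. Put $\alpha=\psi/\phi$. The columns of $X\in\mathbb R^{n\times m}$ are i.i.d. $\mathcal N(0,\Sigma)$, and the labels are $Y=X^\top\beta/\sqrt n+\epsilon$. Here $\beta\sim\mathcal N(0,I)$ and $\epsilon\sim\mathcal N(0,\sigma_\epsilon^2I)$. The weights $W\in\mathbb R^{n_1\times n}$ are i.i.d. standard Gaussian, and the test point is $\mathbf x\sim\mathcal N(0,\Sigma^*)$. All five objects are independent.

For a ridge $\gamma>0$, define

$$
F=\sigma(WX/\sqrt n),\quad A=F/\sqrt{n_1},\quad Q=(A^\top A+\gamma I)^{-1},\quad p=QY,\quad \theta=Ap .
$$

The prediction is $\hat y=\theta^\top f/\sqrt{n_1}$, where $f=\sigma(W\mathbf x/\sqrt n)$. Its error, bias, and variance are

$$
E_{\Sigma^*}=\mathbb E\big(\hat y-\beta^\top\mathbf x/\sqrt n\big)^2,\quad
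B_{\Sigma^*}=\mathbb E\big(\mathbb E[\hat y\mid\beta,\mathbf x]-\beta^\top\mathbf x/\sqrt n\big)^2,\quad
V_{\Sigma^*}=E_{\Sigma^*}-B_{\Sigma^*}.
$$

**Spectral assumptions.** By rotation invariance we may take $\Sigma=\operatorname{diag}(\lambda_k)$. The overlap coefficients of [1] are then $r_k=\Sigma^*_{kk}$. The matrix $\Sigma^*$ need not be diagonal.

**Assumption 1.** *The norms $\|\Sigma\|$ and $\|\Sigma^*\|$ are bounded, and $\frac1n\sum_k\delta_{(\lambda_k,r_k)}$ converges weakly to a law $\mu$ with $s:=\mathbb E_\mu\lambda>0$ and $s_*:=\mathbb E_\mu r>0$.*

With $N$ a standard Gaussian variable, set

$$
a=\mathbb E\sigma(\sqrt sN),\qquad b=\mathbb E[N\sigma(\sqrt sN)]/\sqrt s,\qquad \rho=b^2,\qquad \kappa=\operatorname{Var}\sigma(\sqrt sN)-s\rho .
$$

Define $a_*,b_*,\rho_*,\kappa_*$ in the same way from $s_*$. The constants of [1] are $\zeta=s\rho$ and $\eta=\kappa+\zeta$. There $b$ appears as $\mathbb E\sigma'(\sqrt sN)$, which is the same number when integration by parts is valid.

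**Assumption 2.** *The activation is measurable, $|\sigma(t)|\le Ce^{C|t|}$, and $b\ne0$.*

The last condition is implicit in [1], whose formulas divide by $\zeta$. We call $\sigma$ *regular* if, in addition, $a=0$ and $\sigma\in C^2$ has bounded first and second derivatives. The general case will follow from the regular one by approximation.

### 2.1 What does one input coordinate do?

Let $w_k$ be the $k$th column of $W$, and let $\sqrt{\lambda_k}\,g_k^\top$ be the $k$th row of $X$. The vectors $w_k$ and $g_k$ are independent standard Gaussians, and

$$
Z:=\frac{WX}{\sqrt n}=\sum_k\sqrt{\lambda_k/n}\;w_kg_k^\top,\qquad
Y=\sum_k\sqrt{\lambda_k/n}\;\beta_kg_k+\epsilon. \tag{1}
$$

A superscript $\circ$ denotes a quantity computed after deleting the $k$th term from both sums. If $\sigma$ is linear, $F-F^\circ$ has rank at most one. This remains nearly true for a nonlinear activation.

**Proposition 1.** *Under Assumption 1, for regular $\sigma$, every moment of*

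$$
\big\|A-A^\circ-b\sqrt{\lambda_k/\phi}\;\hat w_k\hat g_k^\top\big\|,\qquad \hat w_k=w_k/\sqrt{n_1},\quad \hat g_k=g_k/\sqrt m,
$$

*tends to zero, uniformly in $k$.*

The proof is a Taylor expansion followed by a four-dimensional central limit theorem (Appendix B).

### 2.2 Main Result: Limiting Error, Bias, and Variance

Following [1], let

$$
\mathcal I_{i,j}(x)=\phi\,\mathbb E_\mu\frac{\lambda^i}{(\phi+x\lambda)^j},\qquad
\mathcal I^*_{i,j}(x)=\phi\,\mathbb E_\mu\frac{r\lambda^i}{(\phi+x\lambda)^j}.
$$

Put $\xi=b_*/b$ and $h(x)=x\,(\kappa/\rho+\mathcal I_{1,1}(x))$. The self-consistent equations are

$$
1+z\tau=h(x),\qquad 1+z\bar\tau=\alpha h(x),\qquad x=-z\rho\tau\bar\tau. \tag{2}
$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\gamma>0$.*

*(i) For $z\in\mathbb C^+$, system (2) has exactly one solution $(x,\tau,\bar\tau)\in(\mathbb C^+)^3$. It continues holomorphically to $z=-\gamma$, where it is the only solution in $(0,\infty)^3$.*

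*(ii) Evaluate at $z=-\gamma$, write a prime for $d/d\gamma$, and set*

$$
L=\tau(\sigma_\epsilon^2+\mathcal I_{1,1}),\qquad P=\alpha(\gamma L)',\qquad S=-L'.
$$

*Then*

$$
B_{\Sigma^*}\to B_\mu=(1-\xi)^2s_*+2\xi(1-\xi)\mathcal I^*_{0,1}+\xi^2\phi\,\mathcal I^*_{0,2}. \tag{3}
$$

*If $a\neq0$ or $a_*=0$, then also*

$$
V_{\Sigma^*}\to V_\mu=\kappa_*P+\rho_*\big(\phi P\,\mathcal I^*_{0,2}+\rho\gamma^2\bar\tau^2S\,\mathcal I^*_{1,2}\big), \tag{4}
$$

*and $E_{\Sigma^*}$ converges to $B_\mu+V_\mu$, which equals*

$$
\begin{aligned}
E_\mu={}&s_*-2\xi\frac x\phi\mathcal I^*_{1,1}
+\sigma_\epsilon^2\big[\gamma\bar\tau(\kappa_*+\rho_*\mathcal I^*_{0,1})\big]'
+\kappa_*\alpha(\gamma\tau\mathcal I_{1,1})'\\
&+\xi^2\Big[s_*-\Big(\kappa+\frac1{\gamma\bar\tau^2}\Big)(\gamma\bar\tau\mathcal I^*_{0,1})'
+\Big(\frac1{\gamma\bar\tau}-2\Big)\mathcal I^*_{0,1}\Big].
\end{aligned}\tag{5}
$$

*(iii) If $a=0\ne a_*$, the same limits hold after subtracting $\Delta:=a_*^2\,\mathbb E(\mathbf 1^\top\theta)^2/n_1$ from $V_{\Sigma^*}$ and $E_{\Sigma^*}$.*

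To compare with [1], eliminate $\bar\tau$ and $h$ from (2). This gives

$$
\tau=-\frac{\psi-\phi+\sqrt{(\phi-\psi)^2-4x\psi\phi z/\rho}}{2\psi z},
$$

and the first equation of (2) becomes [1, Eq. (11)]. Requiring $\tau,\bar\tau\in\mathbb C^+$ fixes the branch of the root, which [1] leaves unspecified. Formulas (5) and (3) are [1, Eqs. (12), (13)], with $\tau_1=\tau$, $\bar\tau_1=\bar\tau$, $\tau_2=\tau\mathcal I_{1,1}$, and $\partial_z=-d/d\gamma$. We read the undefined $\eta_t-\zeta_t$ in [1] as $\kappa_*$.

We need no differentiability of $\sigma$, and $\mu$ need not be atomic or absolutely continuous. In three other respects our statement differs from [1], and in each the statement of [1] is false as written (Appendix F).

- **Norms.** Weak convergence to $\mu$ does not determine the error. We use the norm bound that the authors themselves add in [2, Assumption 1].
- **Sign.** The ratio $\xi$ must carry its sign, whereas [1] uses $|\xi|$. The two agree if $\sigma$ is monotone or $s=s_*$.
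- **Mean.** The term $\Delta$ in (iii) need not vanish. This case never arises for ReLU, for odd activations, or when $s=s_*$.

### 2.3 Test Error in Terms of Effective Coefficients

The linear part of the predictor is described by $u=W^\top\theta/\sqrt{n_1}\in\mathbb R^n$. The next result removes the test point from the problem.

**Proposition 3.** *Under Assumptions 1 and 2,*

$$
E_{\Sigma^*}=\Delta+\frac1n\sum_kr_k\,\mathbb E(\beta_k-b_*u_k)^2+\kappa_*\frac{\mathbb E\|\theta\|^2}{n_1}+o(1), \tag{6}
$$

$$
B_{\Sigma^*}=\frac1n\sum_kr_k\big(1-b_*\mathbb E[u_k\beta_k]\big)^2+o(1). \tag{7}
$$

*Moreover, $\Delta\to0$ if $a\ne0$ or $a_*=0$.*

The three terms of (6) come from the constant, linear, and nonlinear parts of the test features. A sign symmetry removes the off-diagonal entries of $\Sigma^*$ (Appendix C).

### 2.4 Bias and Variance of a Single Coefficient

Each $u_k$ turns out to be a multiple of $\beta_k$ plus noise, and both parts are explicit.

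**Proposition 4.** *Under Assumption 1, for regular $\sigma$, we have $\mathbb E\|\theta\|^2/n_1\to P$ and, uniformly in $k$,*

$$
\mathbb E[u_k\beta_k]=\frac1b\,\frac{x\lambda_k}{\phi+x\lambda_k}+o(1), \tag{8}
$$

$$
\mathbb E\big(u_k-\mathbb E[u_k\beta_k]\beta_k\big)^2=\frac{\phi\,(\phi P+\rho\gamma^2\bar\tau^2S\lambda_k)}{(\phi+x\lambda_k)^2}+o(1). \tag{9}
$$

The proof is in Appendix D. Substituting (8) into (7) gives

$$
B_\mu=\mathbb E_\mu\Big[r\Big(1-\xi\frac{x\lambda}{\phi+x\lambda}\Big)^2\Big], \tag{10}
$$

which expands to (3). Subtracting (7) from (6) and using (9) gives (4). Appendix E removes the regularity assumption and completes the proof of Theorem 2.

## 3 Conclusion

The covariate shift formulas follow from the response of ridge regression to one input coordinate and one training sample. Both responses can be computed for the nonlinear features directly. Our argument keeps $\gamma>0$ fixed, so ridgeless formulas are obtained, as in [1], by sending $\gamma\to0$ afterwards. Exchanging these limits and allowing unbounded spectra would require further estimates.

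## References

[1] Anonymous. Covariate shift in high-dimensions and overparameterized models. Submission to NeurIPS, 2021.

[2] N. Tripuraneni, B. Adlam, and J. Pennington. Covariate shift in high-dimensional random feature regression. arXiv:2111.08234, 2021.

[3] S. Mei and A. Montanari. The generalization error of random features regression: Precise asymptotics and double descent curve. arXiv:1908.05355, 2019.

[4] D. Lee, B. Moniri, X. Huang, E. Dobriban, and H. Hassani. Demystifying disagreement-on-the-line in high dimensions. arXiv:2301.13371, 2023.

[5] H. Latourelle-Vigeant and E. Paquette. Dyson equation for correlated linearizations and test error of random features regression. arXiv:2312.09194, 2023.

[6] D. Schröder, D. Dmitriev, H. Cui, and B. Loureiro. Asymptotics of learning with deep structured (random) features. arXiv:2402.13999, 2024.

[7] A. Atanasov, B. Bordelon, J. A. Zavatone-Veth, C. Paquette, and C. Pehlevan. Two-point deterministic equivalence for stochastic gradient dynamics in linear models. arXiv:2502.05074, 2025.

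[8] J. W. Rocks and P. Mehta. Memorizing without overfitting: Bias, variance, and interpolation in over-parameterized models. arXiv:2010.13933, 2020.

[9] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probability Theory and Related Fields*, 170, 2018.

[10] G. G. Wen, H. Hu, Y. M. Lu, Z. Fan, and T. Misiakiewicz. When does Gaussian equivalence fail and how to fix it: Non-universal behavior of random features with quadratic scaling. arXiv:2512.03325, 2025.

[11] N. El Karoui. The spectrum of kernel random matrices. *Annals of Statistics*, 38, 2010.

[12] J. Pennington and P. Worah. Nonlinear random matrix theory for deep learning. *NeurIPS*, 2017.

[13] C. Louart, Z. Liao, and R. Couillet. A random matrix approach to neural networks. *Annals of Applied Probability*, 28, 2018.

[14] B. Adlam and J. Pennington. Understanding double descent requires a fine-grained bias-variance decomposition. *NeurIPS*, 2020.

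[15] J. W. Helton, R. Rashid Far, and R. Speicher. Operator-valued semicircular elements: Solving a quadratic matrix equation with positivity constraints. *International Mathematics Research Notices*, 2007.

## A Elementary Estimates

A random quantity is $O(1)$ if each moment of its norm is bounded for large $n$, and $o(1)$ if each moment tends to zero. Matrices carry the operator norm unless stated otherwise, and all bounds are uniform in the indices $i,j,k$. By the Hölder and Minkowski inequalities, these symbols can be multiplied and averaged as usual. An $O(1)$ quantity that tends to zero in probability is $o(1)$. Recall that $W$ and $X$ are $O(\sqrt n)$.

**The normal equations.** Let $R=(AA^\top+\gamma I)^{-1}$. Then

$$
M=\begin{pmatrix}I&-A\\A^\top&\gamma I\end{pmatrix},\qquad
G:=M^{-1}=\begin{pmatrix}\gamma R&AQ\\-QA^\top&Q\end{pmatrix},\qquad
\begin{pmatrix}\theta\\p\end{pmatrix}=G\begin{pmatrix}0\\Y\end{pmatrix}.
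$$

The symmetric part of $M$ is $\operatorname{diag}(I,\gamma I)$, so $\|G\|\le\max(1,1/\gamma)$ for every $A$. The identity $\tilde G-G=\tilde G(M-\tilde M)G$ then gives

$$
\|G-\tilde G\|_F\le C+C\|A-\tilde A-A_1\|_F\quad\text{whenever }\operatorname{rank}A_1\le1. \tag{11}
$$

Indeed, $G$ is Lipschitz in $A$ for the Frobenius norm, and a rank-one change of $A$ changes $G$ by a bounded matrix of rank at most two.

**The labels.** Given $X$, the vector $Y$ is centered Gaussian with covariance $X^\top X/n+\sigma_\epsilon^2I=O(1)$. Hence, if $D$ is a random matrix and $(D,W,X)$ is independent of $(\beta,\epsilon)$,

$$
\|DY\|\le\|D\|_F\cdot O(1),\qquad \|D\theta\|\le\|D\|_F\cdot O(1). \tag{12}
$$

The moment bounds do not depend on $D$ or $\sigma$. The second inequality follows from the first because $\theta=AQY$.

**Lemma 5 (features of a fresh point).** *We can write*

$$
f=a_*\mathbf 1+b_*W\mathbf x/\sqrt n+q+\ell,
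$$

*where $q$ and $\ell$ depend only on $(W,\mathbf x)$, $\ell=o(\sqrt n)$, and each $q_i$ is orthogonal in $L^2(\mathbf x)$ to all affine functions. If $\tilde q$ is built from an independent copy of $W$, then*

$$
\|\mathbb E_{\mathbf x}qq^\top-\kappa_*I\|_F=o(\sqrt n),\qquad \|\mathbb E_{\mathbf x}q\tilde q^\top\|_F=O(1).
$$

*The same holds without stars when $\mathbf x\sim\mathcal N(0,\Sigma)$.*

*Proof.* Given $W$, the variable $t_i=(W\mathbf x)_i/\sqrt n$ is centered Gaussian. Its variance $v_i$ is a Gaussian quadratic form with $v_i=\operatorname{tr}\Sigma^*/n+O(n^{-1/2})$ and $e^{Cv_i}=O(1)$. For any measurable $\chi$ of exponential growth, the integrals $\mathbb E\chi(\sqrt vN)$ and $\mathbb E[N\chi(\sqrt vN)]$ are continuous in $v>0$ and bounded by $Ce^{Cv}$. Thus

$$
\text{their values at } v=v_i \text{ and } v=s_* \text{ differ by } o(1). \tag{13}
$$

Let $\ell_i$ be the projection of $\sigma(t_i)-a_*-b_*t_i$ onto $\operatorname{span}\{1,t_i\}$, and let $q_i$ be the remainder. By (13), $\ell_i=o(1)$ and $\mathbb E_{\mathbf x}q_i^2=\kappa_*+o(1)$.

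The Hermite expansion of $q_i$ starts at degree two. This gives the orthogonality, and also $|\mathbb E_{\mathbf x}q_iq_j|\le c_{ij}^2\cdot O(1)$, where $c_{ij}$ is the correlation of $t_i$ and $t_j$. For $i\ne j$, their covariance is $O(n^{-1/2})$, and $\mathbb P(v_i<s_*/2)$ decays faster than any power of $n$. Hence $\mathbb E_{\mathbf x}q_iq_j=O(1/n)$. The same bound holds for every $\mathbb E_{\mathbf x}q_i\tilde q_j$. Summing squares proves both estimates. ∎

## B Proof of Proposition 1

Drop the index $k$ from $w,g,\lambda$. Taylor's formula gives

$$
F-F^\circ-b\sqrt{\lambda/n}\,wg^\top=\sqrt{\lambda/n}\,D+D',\qquad D_{ij}=w_ig_j\big(\sigma'(Z^\circ_{ij})-b\big),
$$

where $|D'_{ij}|\le Cw_i^2g_j^2/n$. Thus $\|D'\|_F=O(1)$ and $\|D\|_F=O(n)$. Since $m/n\to1/\phi$, it suffices to show that $\|D\|/n\to0$ in probability. We have

$$
\mathbb E\|D\|^4\le\mathbb E\operatorname{tr}(DD^\top)^2=\sum_{i,i',j,j'}\mathbb E\,D_{ij}D_{ij'}D_{i'j'}D_{i'j}.
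$$

Terms with $i=i'$ or $j=j'$ contribute $O(n^3)$. Because $w$ and $g$ are independent of $Z^\circ$, each remaining term equals

$$
\mathbb E\prod_{i,j\in\{1,2\}}\big(\sigma'(Z^\circ_{ij})-b\big).
$$

Apply Lyapunov's central limit theorem to (1), along any sequence $k=k(n)$. The four variables $Z^\circ_{ij}$ converge jointly to independent $\mathcal N(0,s)$ variables. As $\sigma'$ is bounded and continuous, the expectation tends to $(\mathbb E\sigma'(\sqrt sN)-b)^4$. This is zero by integration by parts, so $\mathbb E\|D\|^4=o(n^4)$. ∎

## C Proof of Proposition 3

**Symmetry.** Changing the signs of $(w_k,g_k,\beta_k)$ preserves the joint law and fixes $F$, $Y$, and $\theta$. It changes the sign of $u_k$ and of no other coordinate of $u$. Therefore the coordinates of $\beta-b_*u$ are orthogonal in $L^2$. Also $\mathbb E[\theta\beta_k]=0$, and $\mathbb E[u_l\beta_k]=0$ for $l\ne k$. Since $\theta$ and $u$ are linear in $(\beta,\epsilon)$, it follows that

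$$
\mathbb E[\theta\mid\beta]=0,\qquad \mathbb E[u_k\mid\beta]=\mathbb E[u_k\beta_k]\,\beta_k. \tag{14}
$$

**Error.** By (12), $\ell^\top\theta/\sqrt{n_1}=o(1)$. Lemma 5 then gives

$$
\hat y-\frac{\beta^\top\mathbf x}{\sqrt n}
=a_*\frac{\mathbf 1^\top\theta}{\sqrt{n_1}}+\frac{(b_*u-\beta)^\top\mathbf x}{\sqrt n}+\frac{q^\top\theta}{\sqrt{n_1}}+o(1). \tag{15}
$$

The three terms are $O(1)$ and orthogonal in $L^2(\mathbf x)$. The first two give the first two terms of (6), by the orthogonality of the coordinates of $\beta-b_*u$. For the third, put $D=\mathbb E_{\mathbf x}qq^\top-\kappa_*I$. By (12), $|\theta^\top D\theta|\le\|\theta\|\|D\theta\|=o(n)$. This proves (6).

**Bias.** Average (15) given $(\beta,\mathbf x)$. By (14), the first term vanishes and the second has the mean square in (7).

For the third, take an independent copy of $(W,X,\epsilon)$ with the same $\beta$, producing $\tilde\theta$ and $\tilde q$. The mean square of the averaged term is $\mathbb E[\tilde\theta^\top H\theta]/n_1$, where $H=\mathbb E_{\mathbf x}\tilde qq^\top$. It tends to zero because $\tilde\theta=O(\sqrt n)$ and, by (12), $H\theta=O(1)$.

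**The constant term.** Let $\bar f=F\mathbf 1/m$. Averaging the entries of $A^\top\theta=(I-\gamma Q)Y$ gives

$$
a\,\frac{\mathbf 1^\top\theta}{\sqrt{n_1}}=\frac{\mathbf 1^\top(I-\gamma Q)Y}{m}-\frac{(\bar f-a\mathbf 1)^\top\theta}{\sqrt{n_1}}.
$$

Given $W$, each $\bar f_i$ is an average of $m$ i.i.d. variables. By the unstarred form of (13), these have mean $a+o(1)$ and variance $O(1)$. Hence $\bar f-a\mathbf 1=o(\sqrt n)$, and (12) shows that both terms on the right are $o(1)$. So $\Delta\to0$ if $a\ne0$. If $a_*=0$, then $\Delta=0$. ∎

*Remark.* When $\Delta\to0$, the outer average over $\beta$ can be omitted, as in [1]. The estimates above show that the error and bias given $\beta$ each have the form $c_n+\beta^\top D_n\beta/n$, up to a term vanishing in $L^1$. Here $c_n$ and $D_n$ are deterministic and $\|D_n\|\le C$, so this form has variance $O(1/n)$.

## D Proof of Proposition 4

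Define the bounded random variables

$$
\tau_n=\operatorname{tr}Q/m,\qquad \bar\tau_n=\operatorname{tr}R/n_1,\qquad x_n=\gamma\rho\tau_n\bar\tau_n.
$$

### D.1 Deleting a coordinate

Fix $k$ and put

$$
c=b\sqrt{\lambda_k/\phi},\qquad U=\begin{pmatrix}\hat w_k&0\\0&\hat g_k\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$

Proposition 1 says that $M=M^\circ+cUJU^\top+o(1)$. By (11), $\|G-G^\circ\|_F=o(\sqrt n)$, so deletion changes $\tau_n$ and $\bar\tau_n$ by $o(1)$. Since $U$ is independent of the bounded matrix $G^\circ$, concentration of Gaussian quadratic forms gives

$$
U^\top G^\circ U=\operatorname{diag}(\gamma\bar\tau_n,\tau_n)+o(1). \tag{16}
$$

Multiplying $G^\circ=G+G^\circ(M-M^\circ)G$ on the left by $U^\top$ yields

$$
U^\top G^\circ=\begin{pmatrix}1&-c\gamma\bar\tau_n\\c\tau_n&1\end{pmatrix}U^\top G+o(1).
$$

The $2\times2$ matrix has determinant $1+x_n\lambda_k/\phi\ge1$. Inverting it gives the central identity

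$$
U^\top G=\frac{\phi}{\phi+x_n\lambda_k}\begin{pmatrix}1&c\gamma\bar\tau_n\\-c\tau_n&1\end{pmatrix}U^\top G^\circ+o(1). \tag{17}
$$

The error has two rows and depends only on $(W,X)$. Multiplying on the right by $U$ and reading the diagonal, we obtain

$$
\hat w_k^\top R\hat w_k=\frac{\phi\,\bar\tau_n}{\phi+x_n\lambda_k}+o(1),\qquad
\hat g_k^\top Q\hat g_k=\frac{\phi\,\tau_n}{\phi+x_n\lambda_k}+o(1). \tag{18}
$$

### D.2 Deleting a sample

Let $f_j$ be the $j$th column of $F$, and let $R_j$ be $R$ computed without that column. The Schur complement formula reads

$$
\frac1{\gamma Q_{jj}}=1+\frac{f_j^\top R_jf_j}{n_1}.
$$

Condition on $W$ and the other samples. As a function of the standard Gaussian vector generating sample $j$, the last term has gradient of norm at most $C\|f_j\|\|W\|/(n_1\sqrt n)=O(n^{-1/2})$. By the Poincaré inequality, $\operatorname{Var}\chi\le\mathbb E\|\nabla\chi\|^2$, it equals its conditional mean up to $o(1)$. By Lemma 5 with $a=0$, that mean is

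$$
\frac1{n_1}\operatorname{tr}\big[(\kappa I+\rho W\Sigma W^\top/n)R_j\big]+o(1).
$$

We may replace $R_j$ by $R$, since their difference is bounded and has rank at most one. By (18),

$$
\frac1{\gamma Q_{jj}}=1+\kappa\bar\tau_n+\frac\rho n\sum_k\lambda_k\hat w_k^\top R\hat w_k+o(1)
=1+\bar\tau_n\big(\kappa+\rho\mathcal I_{1,1}(x_n)\big)+o(1).
$$

Here we used that the empirical version of $\mathcal I_{1,1}$ converges uniformly on compact subsets of $[0,\infty)$.

Multiply by $\gamma Q_{jj}\in(0,1]$ and average over $j$. Together with the trace identity $n_1(1-\gamma\bar\tau_n)=m(1-\gamma\tau_n)$, this gives

$$
\gamma\tau_n=1-h(x_n)+o(1),\qquad \gamma\bar\tau_n=1-\alpha h(x_n)+o(1).
$$

Both left sides are positive, so $\Phi(x_n)=o(1)$, where

$$
\Phi(x)=\gamma x-\rho\,(1-h(x))_+(1-\alpha h(x))_+ .
$$

On $[0,\infty)$, the function $h$ increases from zero. Hence $\Phi$ increases from $-\rho$ at rate at least $\gamma$. It has a unique zero $x$, at which both factors are positive. This zero gives the unique positive solution of (2) at $z=-\gamma$, and it is smooth in $\gamma$ by the implicit function theorem. The lower bound on the rate also gives

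$$
(x_n,\tau_n,\bar\tau_n)=(x,\tau,\bar\tau)+o(1). \tag{19}
$$

### D.3 The two norms

By (1), (18), and (19),

$$
L_n(\gamma):=\frac{\mathbb E\,Y^\top QY}m=\sigma_\epsilon^2\,\mathbb E\tau_n+\frac1n\sum_k\lambda_k\,\mathbb E\,\hat g_k^\top Q\hat g_k\longrightarrow L(\gamma).
$$

Each $L_n$ is convex in $\gamma$ and $L$ is differentiable, so $L_n'\to L'$. Now $\|p\|^2=Y^\top Q^2Y$ and $\|\theta\|^2=Y^\top QY-\gamma\|p\|^2$. Therefore

$$
\frac{\mathbb E\|p\|^2}m=-L_n'\to S,\qquad \frac{\mathbb E\|\theta\|^2}{n_1}=\frac m{n_1}(\gamma L_n)'\to P. \tag{20}
$$

The same limits hold for $p^\circ$ and $\theta^\circ$. Indeed, $\|G-G^\circ\|_F=o(\sqrt n)$ and $Y-Y^\circ=O(1)$, so (12) gives $(\theta,p)-(\theta^\circ,p^\circ)=o(\sqrt n)$.

### D.4 The coefficient

Since $Y=Y^\circ+\sqrt{\lambda_km/n}\,\beta_k\hat g_k$, equations (16) and (19) give

$$
U^\top G^\circ\begin{pmatrix}0\\Y\end{pmatrix}
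=\begin{pmatrix}\hat w_k^\top\theta^\circ\\ \hat g_k^\top p^\circ+\tau\sqrt{\lambda_k/\phi}\,\beta_k\end{pmatrix}+o(1).
$$

Apply (17) to the vector $(0,Y)$. Although $Y$ has norm of order $\sqrt n$, the error remains $o(1)$ by (12). The first row is

$$
u_k=\frac{\phi}{\phi+x\lambda_k}\Big(\frac{x\lambda_k}{b\phi}\,\beta_k+\hat w_k^\top\theta^\circ+c\gamma\bar\tau\,\hat g_k^\top p^\circ\Big)+o(1).
$$

The Gaussians $\beta_k,w_k,g_k$ are independent of each other and of $(\theta^\circ,p^\circ)$. The three terms in parentheses are therefore orthogonal. By (20), the last two have variances $P+o(1)$ and $c^2\gamma^2\bar\tau^2S+o(1)$. This proves (8) and (9). ∎

## E Proof of Theorem 2

### E.1 General activations

For regular $\sigma$, Proposition 4 gives the limits of the three quantities

$$
\frac1n\sum_kr_k\mathbb E(\beta_k-b_*u_k)^2,\qquad
\frac1n\sum_kr_k\big(1-b_*\mathbb E[u_k\beta_k]\big)^2,\qquad
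\frac{\mathbb E\|\theta\|^2}{n_1}. \tag{21}
$$

Regard $b_*$ as a fixed coefficient. These limits then depend on the activation only through $b$ and $\kappa$.

Given a general $\sigma$ and $\delta>0$, there is a regular $\tilde\sigma$ with the same $b$ and $\kappa$ such that $\|\sigma-a-\tilde\sigma\|\le\delta$ in $L^2(\mathcal N(0,s))$. To construct it, approximate $\sigma(t)-a-bt$ by a smooth compactly supported function. Project out $1$ and $t$, rescale to squared norm $\kappa$, and add $bt$. If $\kappa=0$, take $\tilde\sigma(t)=bt$.

Use tildes for the model with activation $\tilde\sigma$ and the same data. By (13), $\mathbb E[(\sigma-a-\tilde\sigma)(Z_{ij})^2]\le\delta^2+o(1)$. The constant $a$ contributes a rank-one matrix to $A$. Thus, by (11), the bounded variable $\Gamma=\|G-\tilde G\|_F^2/n$ has mean at most $C\delta^2+o(1)$. By (12) and Cauchy–Schwarz,

$$
\frac1n\mathbb E\big(\|\theta-\tilde\theta\|^2+\|u-\tilde u\|^2\big)\le\mathbb E[\Gamma\cdot O(1)]\le C\delta+o(1),
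$$

with $C$ independent of $\delta$. By the triangle inequality, the square roots of the quantities in (21) change by at most $C\sqrt\delta+o(1)$. Sending $n\to\infty$ and then $\delta\to0$ shows that they have the same limits for $\sigma$. Proposition 3 now yields (3), (4), and part (iii).

### E.2 The formula for the total error

Put $T=\gamma\bar\tau$, and define a linear operation on functions of $\gamma$ by

$$
\mathcal D[\chi]=\alpha(\gamma\chi)'\phi\,\mathcal I^*_{0,2}-\rho T^2\chi'\,\mathcal I^*_{1,2}.
$$

Then $V_\mu=\kappa_*\alpha(\gamma L)'+\rho_*\mathcal D[L]$. System (2) gives

$$
T'=\alpha(\gamma\tau)',\qquad x=\rho\tau T,\qquad L=\Big(\sigma_\epsilon^2-\frac\kappa\rho\Big)\tau+\frac{1/T-1}{\rho\alpha}.
$$

Using $\mathcal I^*_{0,1}=\phi\mathcal I^*_{0,2}+x\mathcal I^*_{1,2}$ and $(\mathcal I^*_{0,1})'=-x'\mathcal I^*_{1,2}$, we find

$$
\mathcal D[\tau]=T'\phi\,\mathcal I^*_{0,2}+(xT'-x'T)\mathcal I^*_{1,2}=(T\mathcal I^*_{0,1})',
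$$

$$
\begin{aligned}
\mathcal D\Big[\frac{1/T-1}{\alpha}\Big]
&=\Big(\frac1T-1-\frac{\gamma T'}{T^2}\Big)\phi\,\mathcal I^*_{0,2}+\Big(\frac xT+\gamma\rho\tau'\Big)\mathcal I^*_{1,2}\\
&=\frac{\mathcal I^*_{0,1}}T-\phi\,\mathcal I^*_{0,2}-\frac\gamma{T^2}\mathcal D[\tau].
\end{aligned}
$$

By (10), $B_\mu=s_*-2\xi(x/\phi)\mathcal I^*_{1,1}+\xi^2(s_*-2\mathcal I^*_{0,1}+\phi\mathcal I^*_{0,2})$. Adding $V_\mu$ gives (5).

### E.3 Complex spectral parameter

The positive solution was found in Appendix D.2. The rest of part (i) is not needed for the limits above, but it completes the statement of [1].

*Existence.* Choose a regular activation with the given $b$ and $\kappa$. By (19) and Helly's theorem, $\tau=\int\nu(dy)/(y-z)$ for $z<0$, where $\nu$ is a nonzero finite measure on $[0,\infty)$. The same holds for $\bar\tau$. These integrals extend holomorphically to $\mathbb C\setminus[0,\infty)$ and map $\mathbb C^+$ into $\mathbb C^+$.

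Write $z=w^2$ with $w\in\mathbb C^+$. The identity

$$
\frac{2w}{y-w^2}=\frac1{\sqrt y-w}+\frac1{-\sqrt y-w}
$$

shows that $w\tau,w\bar\tau\in\mathbb C^+$. Hence $x:=-\rho(w\tau)(w\bar\tau)$ avoids $(-\infty,0]$, off which $h$ is holomorphic. By the identity theorem, (2) holds throughout $\mathbb C\setminus[0,\infty)$.

For $z\in\mathbb C^+$, we have $\Im h(x)=\Im(z\tau)\ge0$. Since $\Im h(x)$ has the sign of $\Im x$, it follows that $\Im x\ge0$. If $x$ were real, (2) would make $z=-\rho(z\tau)(z\bar\tau)/x$ real. So $x\in\mathbb C^+$.

*Uniqueness.* Take any solution in $(\mathbb C^+)^3$. By (2), $z\tau$ and $z\bar\tau$ lie in $\mathbb C^+$. As $w=\sqrt z$ is a positive combination of $1$ and $z$, so do $y_1=w\tau$ and $y_2=w\bar\tau$. With $\Theta=\kappa+\rho\mathcal I_{1,1}(-\rho y_1y_2)$, system (2) becomes

$$
y_1=\frac{-1}{w+y_2\Theta},\qquad y_2=\frac{-1}{w+\alpha y_1\Theta}.
$$

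The function

$$
y_2\Theta=\kappa y_2+\rho\phi\,\mathbb E_\mu\frac{\lambda}{\phi/y_2-\rho\lambda y_1}
$$

maps $(\mathbb C^+)^2$ holomorphically into $\mathbb C^+$, and by symmetry so does $y_1\Theta$. Give $(\mathbb C^+)^2$ the maximum of the two hyperbolic distances. By the Schwarz–Pick lemma, neither function increases distance. Adding $w$ strictly decreases every nonzero hyperbolic distance, and $y\mapsto-1/y$ is an isometry. Two distinct solutions would therefore be strictly closer to each other than they are, which is impossible. ∎

## F Why the Statement Needs Correcting

**Norms.** Let $\sigma(t)=t$ and $\Sigma=I$. The choices $\Sigma^*=I$ and $\Sigma^*=I+ne_1e_1^\top$ both give $\mu=\delta_{(1,1)}$. In each case the error is exactly $\frac1n\sum_kr_k\mathbb E(\beta_k-u_k)^2$, and the expectations do not depend on $k$. So the second error is twice the first, whose limit is positive by (10).

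**Sign.** Let $\sigma(t)=t^3-4t$, $\Sigma=I$, and $\Sigma^*=2I$. Then $b=-1$ and $b_*=2$, so $\xi=-2$. Replacing $\xi$ by $2$ changes the value of (10).

**Mean.** Let $\sigma(t)=\max(t,0)-1/\sqrt{2\pi}$, $\Sigma=I$, $\Sigma^*=2I$, and $\sigma_\epsilon>0$. Then $a=0\ne a_*$.

First, $A=O(1)$. Indeed, each entry in column $j$ of $\mathbb E[F\mid X]$ equals $(\|\mathbf x_j\|/\sqrt n-1)/\sqrt{2\pi}=O(n^{-1/2})$, where $\mathbf x_j$ is the $j$th sample. For unit vectors $v,v'$, the form $v^\top Fv'$ is $\|X\|/\sqrt n$-Lipschitz in $W$. Gaussian concentration and a union bound over $1/4$-nets then give $F-\mathbb E[F\mid X]=O(\sqrt n)$.

Now put $v=A^\top\mathbf 1/\sqrt{n_1}$. The rows of $F$ are i.i.d. given $X$, so

$$
\mathbb E\|v\|^2\ge\frac m{n_1}\,\mathbb E\operatorname{Var}(F_{11}\mid X)\longrightarrow\alpha\operatorname{Var}\sigma(N)>0.
$$

Keeping only the label noise and applying Cauchy–Schwarz,

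$$
\Delta\ge a_*^2\sigma_\epsilon^2\,\mathbb E\|Qv\|^2\ge a_*^2\sigma_\epsilon^2\,\frac{(\mathbb E\|v\|^2)^2}{\mathbb E\|Q^{-1}v\|^2}.
$$

The denominator is bounded because $A=O(1)$. Thus $\liminf\Delta>0$, and by Theorem 2(iii) the test error does not converge to (5).
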